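# Cutting Planes on Nonlinear Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Sener and Koltun (2020) study objectives $f(x)=g(r(x))$ that depend on a high-dimensional input through $n$ nonlinear features. When $r$ is known, their bound for random search is the bound for $\mathbb R^n$. We ask whether such a problem is really as easy as an $n$-dimensional one, and we answer the question for convex $f$. If $b$ bits of each feature determine $f$ up to the target accuracy, a cutting-plane method needs only $O(n^2b)$ subgradient queries, in any ambient dimension and with no convexity assumption on $g$ or $r$. For Lipschitz $g$ and $r$ this is logarithmic in $1/\epsilon$. We prove that $n^2b$ is optimal up to polylogarithmic factors at polynomially small $\epsilon$. Nonlinear features therefore cost a factor of $n$ more than linear ones. Finally, without a bound on $b$, a known manifold of dimension $O(\log^4(1/\epsilon))$ can be as hard, up to a logarithm, as a problem with no structure at all.

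## 1 Introduction

The cost of black-box optimization grows with the dimension, and a common remedy is to assume that the objective depends on only a few features of its input. When these are $n$ known linear features, a change of variables moves the problem to $\mathbb R^n$. Every algorithm for $\mathbb R^n$ then applies.

Sener and Koltun (2020) propose nonlinear features. They write $f=g\circ r$ with $r:\mathbb R^d\to\mathbb R^n$ and say that $f$ lies on an $n$-dimensional manifold. The gradient of $f$ belongs to the span of the gradients of the features. Searching in this span replaces $d$ by $n$ in the convergence bound of random search (their Proposition 2). Their learning method aims to approach this known-manifold benchmark.

This shows that one algorithm carries over from $\mathbb R^n$. Low dimension offers much more than cheap gradients, however. A convex function on $\mathbb R^n$ can be minimized with $O(n\log(1/\epsilon))$ subgradients, while dimension-free methods need polynomially many in $1/\epsilon$. The fast methods rely on convex geometry in $\mathbb R^n$, and a nonlinear $r$ does not preserve it: neither $g$ nor the image of $r$ need be convex. This leads to our question. *Is a convex function on a known $n$-dimensional manifold as easy to minimize as a convex function on $\mathbb R^n$?*

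The answer depends on a quantity that plays no role for linear features. It is the number $b$ of bits to which the features must be known in order to determine $f$ up to the target accuracy. The table summarizes our results. Here $T_\infty$, defined in (2), is the classical dimension-free complexity.

| Structure | Subgradient queries | Source |
|---|---|---|
| None, large $d$ | $\Theta(T_\infty)$ | classical |
| $n$ linear features | $O(n\log(1/\epsilon))$ | classical |
| $n$ nonlinear features, precision $b$ | $O(n^2b)$ | Theorem 1 |
| The same, polynomially small $\epsilon$ | $\tilde\Omega(n^2b)$ | Theorem 2 |
| $O(\log^4T_\infty)$ nonlinear features, $b$ unrestricted | $\tilde\Theta(T_\infty)$ | Theorem 3 |

The upper bound also allows the manifold to be learned during the optimization. If $r$ is only known to belong to a family of $M$ maps, the additional cost is $O(n\log M)$ queries.

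## 2 Preliminaries

We minimize a convex $L$-Lipschitz function $f:\mathbb R^d\to\mathbb R$ that has a minimizer $x^\star$ in the ball $\mathbb B=\{x:\|x\|\le R\}$. Norms are Euclidean unless marked otherwise. An *$\epsilon$-minimizer* is a point with $f(x)\le f(x^\star)+\epsilon$. We call $f$ *$\mu$-smooth* if its gradient is $\mu$-Lipschitz.

A *query* at $x$ returns $f(x)$ and a subgradient. Algorithms must work for every valid choice of subgradients, and randomized algorithms must succeed with probability at least $1/2$. Only queries are counted. In particular, computing with a known map $r$ is free.

We use the following terms.

- **Manifold.** An $n$-dimensional manifold is a $C^1$ map $r:\mathbb R^d\to\mathbb R^n$, rescaled so that $r(\mathbb B)\subseteq[0,1]^n$. Its tangent space is $\mathcal T_r(x)=\operatorname{span}\{\nabla r_1(x),\dots,\nabla r_n(x)\}$.
- **Representation.** The function $f$ lies on $r$ if $f=g\circ r$ for some locally Lipschitz $g$. The algorithm does not know $g$.
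- **Precision.** The representation has precision $b\in\mathbb N$ if, for all $x,x'\in\mathbb B$,
$$\|r(x)-r(x')\|_\infty\le 2^{-b}\quad\Longrightarrow\quad|f(x)-f(x')|\le\epsilon/2 .$$

If $r$ and $g$ have Lipschitz constants $L_r$ and $L_g$ before rescaling, one can take
$$b=\big\lceil\log_2(4\sqrt n\,L_gL_rR/\epsilon)\big\rceil. \tag{1}$$

Every subgradient $v$ at $x$ belongs to $\mathcal T_r(x)$. Indeed, if $e\perp\mathcal T_r(x)$ then $r(x+te)-r(x)=o(t)$. Hence $f(x+te)-f(x)=o(t)$, which forces $\langle v,e\rangle=0$.

There are two classical baselines. For linear $r$, the center-of-gravity method takes $O(n\log(LR/\epsilon))$ queries (Levin, 1965; Newman, 1965). With no manifold, the better of the subgradient method and the accelerated gradient method takes $O(T_\infty)$ queries, where
$$T_\infty=\min\Big\{(LR/\epsilon)^2,\ \sqrt{\mu R^2/\epsilon}\Big\} \tag{2}$$
and $\mu=\infty$ is allowed. This is optimal for large $d$ (Nemirovski and Yudin, 1983; Nesterov, 2004).

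## 3 Convex Optimization on a Manifold

### 3.1 A Cutting-Plane Method

Let $\mathcal R$ be a known family of $M$ manifolds of dimension $n$. A known manifold is the case $M=1$.

Divide $[0,1]^n$ into $2^{nb}$ cubes of side $2^{-b}$. For every $r\in\mathcal R$ and every cube that meets $r(\mathbb B)$, choose a point $z\in\mathbb B$ with $r(z)$ in that cube. We call the pairs $(r,z)$ *candidates*. Some candidate is nearly optimal, although it may be far from $x^\star$.

Let $\eta=\epsilon/(16(n+1)R)$. A candidate $(r,z)$ *survives* the vector $v$ at the point $y$ if
$$\langle v,z-y\rangle<-\epsilon/4\qquad\text{and}\qquad\operatorname{dist}(v,\mathcal T_r(y))<\eta. \tag{3}$$

**Algorithm 1 (Manifold Cutting Planes).**

1. Let $\mathcal C$ be the set of all candidates.
2. While $\mathcal C$ is nonempty:
   - Choose $y\in\mathbb B$ at which every $v\in\mathbb R^d$ leaves at most $\frac{n}{n+1}|\mathcal C|$ survivors.
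   - Query $y$, and keep only the candidates that survive the returned subgradient.
3. Return the queried point with the smallest value.

**Theorem 1.** *Suppose that $f$ lies on some $r\in\mathcal R$ with precision $b$. Then Algorithm 1 is well defined and returns an $\epsilon$-minimizer after at most*
$$(n+1)(nb\ln2+\ln M)+1$$
*queries. This remains true if the subgradients have errors of norm less than $\eta$.*

*Proof sketch.* The issue is the existence of $y$. It should be a centerpoint of the candidates after projection to the tangent space, but that space depends on $y$. Brouwer's theorem in $\mathbb R^d$ resolves this circularity. Carathéodory's theorem is applied only inside an $n$-dimensional subspace, so $d$ does not enter the bound. Appendix A.1 gives the proof. ∎

For smooth objectives the method can be run without derivatives.

**Corollary 1.** *If $f$ is also $\mu$-smooth, then $O(n^2(nb+\log M))$ exact function values suffice.*

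By (1), both bounds are logarithmic in $1/\epsilon$ for Lipschitz $g$ and $r$. Strong convexity is not required.

### 3.2 The Quadratic Dependence on Dimension Is Necessary

Each query of Algorithm 1 removes a $1/(n+1)$ fraction of the candidates. For linear features, the center of gravity removes a constant fraction of the volume. The next result shows that this loss is inherent. From here on, $C$ and $c$ denote positive absolute constants.

**Theorem 2.** *Let $n,b\ge2$ and $\ell=\log(nb)$. Suppose that $n\ge C\ell^3$, $b\ge C\ell$, and $LR/\epsilon\ge(nb)^5$. For some $d$, there is an $n$-dimensional manifold $r$ and a family of convex $L$-Lipschitz objectives that lie on $r$ with precision $b$, such that every randomized algorithm that knows $r$ needs at least*
$$c\,n^2b/\ell^{10}$$
*queries to find an $\epsilon$-minimizer.*

For example, take $b=\Theta(\log n)$ and $LR/\epsilon=n^6$. Linear features then need $O(n\log n)$ queries, and nonlinear features need $\tilde\Theta(n^2)$.

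*Proof sketch.* We hide a path in an $m$-ary tree of depth $D$. The input is a unit flow from the root, and the objective is the largest weighted flow through a node off the hidden path. Finding the path takes about $mD$ tests.

With equal weights, one piece per level can be active as the hidden path varies, so at least about $D$ features are needed. We instead weight each level by the largest power of two that divides its depth. One further piece, common to all the objectives, absorbs ties between light branches. Only $\tilde O(m)$ pieces are then active at any point, and they can be compressed into $\tilde O(m)$ smooth features. We take $m\approx n$ and $D\approx nb$. Appendix A.3 gives the proof. ∎

### 3.3 Dimension Alone Gives No Speedup

For linear features, the complexity is bounded in terms of $n$ and $LR/\epsilon$, however the features are parametrized. One might hope for a bound $\mathrm{poly}(n,\log(LR/\epsilon))$ on every manifold. No such bound exists, even for smooth objectives.

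**Theorem 3.** *Let $T_\infty\ge C$. For some $d$, there is a manifold $r$ of dimension $n\le C\log^4T_\infty$ and a family of convex, $L$-Lipschitz, $\mu$-smooth objectives on $r$, such that every randomized algorithm that knows $r$ needs at least*
$$c\,T_\infty/\log T_\infty$$
*queries to find an $\epsilon$-minimizer.*

On this manifold, the subgradient and accelerated methods are optimal up to a logarithm, although they ignore the manifold.

*Proof sketch.* We construct $2^D$ smooth convex functions with disjoint sets of $\epsilon$-minimizers, where $D\approx T_\infty$. At any one point, they have only $O(\log^4D)$ distinct values and gradients. This has two consequences. The whole family factors through one map into $\mathbb R^{O(\log^4D)}$, and each query reveals only $O(\log\log D)$ bits. Appendix A.4 gives the proof. ∎

## 4 Limitations

**Computation.** Theorem 1 bounds queries only. Algorithm 1 stores exponentially many candidates and solves a fixed-point problem at each step.

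**Oracle.** We assume exact function values, whereas Sener and Koltun consider noisy values of nonconvex functions. Both lower bounds apply to derivative-free methods, but for such methods a factor of about $n$ separates Theorem 2 from Corollary 1.

**Hard instances.** Both constructions use an exponentially large ambient dimension. The objectives in Theorem 2 are nonsmooth, although their manifold is smooth.

**Remaining regimes.** We do not determine the complexity at accuracies coarser than those in Theorem 2 for general $(n,b)$. We also leave open the case of constant $n$ with unrestricted precision.

## 5 Related Work

**Low-dimensional structure.** The model $f=g\circ r$ and the idea of searching in the span of the Jacobian come from Sener and Koltun (2020). Wang et al. (2016), Golovin et al. (2020), and Cartis et al. (2024) exploit a fixed linear subspace. Ryabchenko et al. (2026) use directional hints to reduce the variance of gradient estimates. Peng et al. (2026) and arXiv:2612.06907 obtain dimension-free rates from pointwise curvature bounds, which allow the important directions to move. For nonconvex stationarity, gradient descent is already optimal up to logarithms in six linear dimensions (arXiv:2612.42959). We know of no earlier result on whether the cutting-plane rate extends to general nonlinear features.

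**Centerpoints.** Basu and Oertel (2017) develop cutting planes through centerpoints of general measures. The closest precedent for Theorem 1 is Rusciano (2018), who obtains centerpoints of depth $1/(n+1)$ for geodesically convex optimization on $n$-dimensional Hadamard manifolds. There the domain itself has dimension $n$. In our setting the domain has arbitrary dimension, and only the subgradients are constrained. Chen et al. (2024) use Brouwer's theorem to find balanced queries among candidate fixed points of a contraction. Our partition-of-unity argument follows Browder (1968).

**Lower bounds.** Maxima of pieces with decreasing offsets go back to Nemirovski (1994). Smoothing them locally is due to Guzmán and Nemirovski (2015). Hamilton and Moitra (2021) and Criscitiello and Boumal (2023) show that negatively curved domains can be hard in low dimension. Our objectives, in contrast, are convex in the ordinary Euclidean sense. The compression in Lemma 2 is standard for unions of subspaces (Lu and Do, 2008). The new ingredient is a hard convex family that has few active pieces, or few distinct values, at every point.

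## 6 Conclusion

A known nonlinear manifold supports cutting-plane methods, but it is not equivalent to a linear subspace of the same dimension. At polynomially small accuracy the cost is $\tilde\Theta(n^2b)$ queries. Without control of the precision $b$, polylogarithmic dimension gives essentially no reduction in the number of gradients.

## A Proofs

### A.1 Proof of Theorem 1 and Corollary 1

**Lemma 1.** *For every nonempty set $\mathcal C$ of candidates, there is a point $y\in\mathbb B$ at which every $v\in\mathbb R^d$ leaves at most $\frac n{n+1}|\mathcal C|$ survivors.*

*Proof.* Call $v$ *weak* at $y$ if it eliminates fewer than $|\mathcal C|/(n+1)$ candidates. Any $n+1$ vectors that are weak at $y$ have a common survivor.

For fixed $v$, the function $y\mapsto\operatorname{dist}(v,\mathcal T_r(y))=\inf_\alpha\|v-\sum_i\alpha_i\nabla r_i(y)\|$ is an infimum of continuous functions. Both conditions in (3) are therefore open in $y$. So is the condition that $v$ is weak at $y$.

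Suppose that every $y\in\mathbb B$ has a weak vector. Compactness and a partition of unity give a continuous field $\bar v$ on $\mathbb B$ such that $\bar v(y)$ is a convex combination of a finite set $V(y)$ of vectors that are weak at $y$. By Brouwer's theorem, the map $y\mapsto\operatorname{Proj}_{\mathbb B}(y-\bar v(y))$ has a fixed point $y$. At this point,
$$\langle\bar v(y),z-y\rangle\ge0\qquad\text{for all }z\in\mathbb B. \tag{4}$$

We claim that all of $V(y)$ lies within $(n+1)\eta$ of a subspace $W$ of dimension at most $n$. This is clear if $V(y)$ has rank at most $n$. Otherwise choose $v_1,\dots,v_n\in V(y)$ that span a parallelepiped of maximum volume $\nu>0$, and let $W$ be their span.

Take any other $v\in V(y)$. The vectors $v_1,\dots,v_n,v$ have a common survivor, so they lie within $\eta$ of one tangent space. Their projections to that space are linearly dependent. Scaling the dependence so that its largest coefficient has modulus one shows that one of the $n+1$ vectors is within $(n+1)\eta$ of the span of the others. Their $(n+1)$-dimensional volume is thus at most $(n+1)\eta\nu$. This volume also equals $\nu\operatorname{dist}(v,W)$, which proves the claim.

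By Carathéodory's theorem in $W$, some convex combination $v'$ of at most $n+1$ members of $V(y)$ has the same projection to $W$ as $\bar v(y)$. Hence $\|v'-\bar v(y)\|\le2(n+1)\eta$. Let $(r,z)$ be a common survivor of these members. Then
$$\langle\bar v(y),z-y\rangle<-\epsilon/4+2(n+1)\eta\cdot2R=0,$$
which contradicts (4). ∎

*Proof of Theorem 1.* By Lemma 1, every step can be carried out. There are at most $M2^{nb}$ candidates, and each step multiplies their number by at most $e^{-1/(n+1)}$. This gives the query bound.

Let $r$ be the true manifold, and let $z$ represent a cube that contains $r(x^\star)$. Then $f(z)\le f(x^\star)+\epsilon/2$. Suppose that a queried point $y$ is not an $\epsilon$-minimizer. Every subgradient $v$ at $y$ lies in $\mathcal T_r(y)$ and satisfies
$$\langle v,z-y\rangle\le f(z)-f(y)<-\epsilon/2 .$$
Since $2R\eta\le\epsilon/4$, the candidate $(r,z)$ survives every vector at distance less than $\eta$ from $v$. This candidate is eventually eliminated, so some queried point is an $\epsilon$-minimizer. ∎

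*Proof of Corollary 1.* At a query point $y$, choose a linear map $S:\mathbb R^d\to\mathbb R^{2n}$ that is injective on $\mathcal T_r(y)+\mathcal T_{r'}(y)$ for all $r,r'\in\mathcal R$. A generic map has this property. On the union of the tangent spaces, $S$ has a Lipschitz inverse with a known constant.

By smoothness, $2n+1$ function values give $f(y)$ and a finite-difference estimate of $S\nabla f(y)$ to any prescribed accuracy. Take the vector in the union whose image under $S$ is closest to this estimate. For a small enough finite-difference step, its error is less than $\eta$. Now apply Theorem 1. ∎

### A.2 Tools for the Lower Bounds

**Lemma 2.** *Let $\Phi:\mathbb R^d\to\mathbb R^N$ be $C^1$, with image in a finite union $U$ of subspaces of dimension at most $s$. There is a $2s$-dimensional manifold $r$ such that $G\circ\Phi$ lies on $r$ for every Lipschitz $G:\mathbb R^N\to\mathbb R$.*

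*Proof.* A generic linear map $A:\mathbb R^N\to\mathbb R^{2s}$ is injective on the sum of any two of the subspaces. There are finitely many such sums, so $A|_U$ has a Lipschitz inverse. Take $r=A\Phi$, affinely rescaled. Extend $G\circ(A|_U)^{-1}$ to a Lipschitz function on $\mathbb R^{2s}$. ∎

**Scaling.** Suppose that $f_0$ has parameters $(L_0,\mu_0,R_0)$ and target accuracy $\epsilon_0$. Then $f(x)=(\epsilon/\epsilon_0)f_0(R_0x/R)$ is an equivalent problem with parameters $(L,\mu,R,\epsilon)$ and the same precision, provided that
$$L_0R_0/\epsilon_0\le LR/\epsilon,\qquad\mu_0R_0^2/\epsilon_0\le\mu R^2/\epsilon. \tag{5}$$
The second condition is omitted for nonsmooth problems.

**Trees.** Both constructions use a complete tree of depth $D=2^h$ with $h\ge3$. We write $|w|$ for the depth of a node, and "below" means strict descendant. Two nodes are *comparable* if they lie on a common root-to-leaf path. A *chain* consists of pairwise comparable nodes, and an *antichain* of pairwise incomparable nodes. The letter $\pi$ denotes a root-to-leaf path, and $x_\pi$ denotes its indicator vector. We use the weights
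$$\omega_p=(1+1/h)^p\in[1,e],\qquad0\le p\le h .$$
In both proofs $\pi$ is uniformly random, so it suffices to consider deterministic algorithms.

### A.3 Proof of Theorem 2

We define the objectives, count their active pieces, and build the manifold. We then bound the number of queries and the precision.

#### A.3.1 The objectives

Take the $m$-ary tree, $m\ge2$, with one coordinate $x_w$ for each non-root node. Let $P=\operatorname{conv}\{x_\pi\}$. If $y\in P$ and we set $y_{\rm root}=1$, then $y\ge0$, and the value at each internal node is the sum of the values at its children.

Let $p(w)$ be the exponent of the largest power of two that divides $|w|$. Put $\delta=1/(10mD)$ and $\Lambda=3+300h/\delta$. Define the pieces
$$H_w(x)=\omega_{p(w)}x_w,\qquad\Psi(x)=\delta+\Lambda\operatorname{dist}(x,P),$$
$$\Gamma(x)=\max_{a,w\text{ incomparable}}\ \min\Big\{(1-\delta)H_w(x)+\tfrac\delta2x_a,\ \ \tfrac34x_a\Big\},$$
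and the functions
$$f_\pi=\max\Big\{\Psi,\ \Gamma,\ \max_{w\notin\pi}H_w\Big\}.$$
A piece is *active* at $x$ if it attains this maximum for at least one $\pi$ that uses it. We call $w$ active when $H_w$ is. All pieces other than $\Psi$ are $3$-Lipschitz, so each of them is active on a compact set.

**Lemma 3.** *The function $\Gamma$ is convex near every point at which it is active.*

*Proof.* Let $t=\Gamma(x)=f_\pi(x)\ge\delta$, and let $(a,w)$ be any maximizing pair. Then $x_a\ge4t/3$, so $H_a(x)>t$, and hence $a\in\pi$. It follows that $w\notin\pi$, so $H_w(x)\le t$. The first term in the minimum is at least $t$, which now gives $x_a\ge2t$. The second term is therefore at least $3t/2$, and the first equals $t$. Thus $\Gamma$ is a maximum of linear functions near $x$. ∎

**Lemma 4.** *At every $x$, the active nodes can be partitioned into at most $q=O(\log^3(mD))$ antichains, each of size at most $9m$.*

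*Proof.* Let $y$ be the projection of $x$ to $P$, and let $\zeta=\|x-y\|$. If $w$ is active, then $\delta+\Lambda\zeta\le H_w(x)\le3(y_w+\zeta)$. Since $y_w\le1$, this gives $\zeta\le\delta/(100h)$. It also gives $y_w\ge\delta/4$.

Group the active nodes by $p(w)$ and by the interval $[u,(1+\frac1{2h})u)$ that contains $y_w$. Here $u$ runs over the geometric grid that starts at $\delta/4$. There are $O(h^2\log(1/\delta))$ groups, and $\zeta\le u/(25h)$ in each.

*Each group is an antichain.* Suppose that $w'$ is below $w$ in the same group. Their depths are odd multiples of $2^p$, so some node $w''$ between them has $p(w'')>p$. Since $y_{w''}\ge y_{w'}\ge u$,
$$H_{w''}(x)\ge\omega_pu\Big(1+\frac1h\Big)\Big(1-\frac1{25h}\Big)>\omega_pu\Big(1+\frac1{2h}+\frac1{25h}\Big)\ge H_w(x).$$
Every path that avoids $w$ also avoids $w''$. So $w$ is not active, a contradiction.

*Each group is small.* A member $w$ has $H_w(x)<4u$. Let $a$ be any node with $y_a>9u$. If $a$ were incomparable with $w$, then $x_a>2H_w(x)$, and the pair $(a,w)$ would give $\Gamma(x)>H_w(x)$. So $a$ is comparable with $w$. Since $y_a>y_w$, it is an ancestor of $w$.

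Let $a^\star$ be the deepest node with $y_{a^\star}>9u$, or the root if there is none. All its children have value at most $9u$, so $y_{a^\star}\le9mu$. The group is an antichain below $a^\star$ whose members have value at least $u$. It therefore has at most $9m$ members. ∎

#### A.3.2 The manifold

For each piece $i$ other than $\Psi$, let $Z_i$ be the compact set on which it is active. By compactness and Lemma 3, there is $\rho>0$ with two properties:

- If some of the sets $Z_i$ have empty intersection, then so do their $\rho$-neighborhoods.
- $\Gamma$ is convex on the ball of radius $2\rho$ around each point of $Z_\Gamma$.

Convolve $\Psi$ and $\Gamma$ with a smooth probability density supported on a small ball around the origin. Write $\tilde\Psi$, $\tilde\Gamma$, and $\tilde f_\pi$ for the resulting pieces and objectives. We take the radius to be less than $\rho$, and small enough that no piece changes by more than $\delta/2$.

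Consider the gap between piece $i$ and the smallest $f_\pi$ that uses it. This gap is continuous, vanishes only on $Z_i$, and tends to infinity with $\|x\|$. For a small enough radius, each new piece other than $\tilde\Psi$ is therefore active only within distance $\rho/2$ of $Z_i$. Two consequences follow.

First, $\tilde\Gamma$ is convex near every point at which it is active. So $\tilde f_\pi$ is locally a maximum of convex functions, and hence convex. It is also $\Lambda$-Lipschitz. Second, nodes that are simultaneously active for the new family are simultaneously active somewhere for the old one. Lemma 4 therefore applies to the new family.

Choose smooth cutoffs $\chi_i:\mathbb R^d\to[0,1]$ that equal $1$ within $\rho/2$ of $Z_i$ and vanish outside its $\rho$-neighborhood. Put $\chi_\Psi=1$. Define
$$\Phi_i=\chi_i\cdot(\text{new piece }i+C_0),$$
where the constant $C_0\geq 0$ is large enough to make every $\Phi_i$ nonnegative. Then $\Phi$ is smooth, and each vector $\Phi(x)$ has at most $9mq+2$ nonzero entries. Moreover, $\tilde f_\pi+C_0$ is the maximum of $\Phi_i$ over the pieces used by $\pi$. By Lemma 2, all the $\tilde f_\pi$ lie on one manifold $r^{(1)}$ of dimension $18mq+4$.

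Set $\epsilon_0=\delta$. Since $f_\pi(x_\pi)=\delta$, every $\epsilon_0$-minimizer $x$ of $\tilde f_\pi$ satisfies $f_\pi(x)\le3\delta$. Such a point is within $\delta$ of $P$, so we may take $R_0=\sqrt D+1$. Its projection $y$ to $P$ has $y_w\le4\delta$ for all $w\notin\pi$. The leaf of $\pi$ therefore has value at least $1-4\delta mD>1/2$. Thus an $\epsilon_0$-minimizer determines $\pi$.

#### A.3.3 The number of queries

We use the following oracle. At $x$, list the nodes with $H_w(x)>\max\{\tilde\Psi(x),\tilde\Gamma(x)\}$ in decreasing order of $H_w(x)$. Break all ties by a fixed rule. Return the value and gradient of $H_w$ for the first listed node $w$ that is off $\pi$. If there is none, use the larger of $\tilde\Psi$ and $\tilde\Gamma$. The returned vector is the gradient of a smooth function that touches the convex function $\tilde f_\pi$ from below, so it is a subgradient.

Let $w_1,\dots,w_j$ be the nodes that are returned for some $\pi$, in list order. A path for which $w_j$ is returned contains $w_1,\dots,w_{j-1}$. These nodes form a chain of active nodes, so $j\le q+1$ by Lemma 4. The reply is determined by which of $w_1,\dots,w_j$ lie on $\pi$. Each query can therefore be simulated by $q+1$ questions of the form "is $w$ on $\pi$?"

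View $\pi$ as $D$ independent uniform digits. Answer each question by testing the digits of $w$ in order until the first mismatch, skipping tests whose outcomes are already known. A question causes at most one new failed test. At the end, test the algorithm's guess of $\pi$ in the same way. Then continue testing until all digits are confirmed.

The numbers of failed tests at the $D$ levels are independent and uniform on $\{0,\dots,m-1\}$. If the algorithm succeeds with $T$ queries, their sum is at most $T(q+1)$. By Hoeffding's inequality, the sum is at most $(m-1)D/4$ with probability at most $e^{-D/8}<1/2$. Hence
$$T>\frac{(m-1)D}{4(q+1)}. \tag{6}$$

#### A.3.4 The precision

The map $r^{(1)}$ may require very high precision, so we append further features. For each node $w$ let
$$E_w(x)=\max\Big\{\tilde\Psi(x),\ \tilde\Gamma(x),\ \max_{w'}H_{w'}(x)\Big\},$$
where $w'$ ranges over the nodes other than $w$ and its ancestors. Put $\xi_{\rm root}=E_{\rm root}$ and $\xi_w=E_w-E_{{\rm parent}(w)}$. The map $\xi$ is continuous, and
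$$\tilde f_\pi=\sum_{w\in\pi}\xi_w,$$
where the sum includes the root.

If $w$ is not the root and $\xi_w(x)\ne0$, then $H_w(x)>E_w(x)$. In that case the oracle returns $w$ for every path that contains its parent and avoids $w$. So $\xi(x)$ has at most $q+2$ nonzero entries.

Let $s=2(q+2)$ and $k=\lfloor n/2\rfloor$, and assume that $k\ge2s$. Let $N\le2m^D$ be the number of nodes, and let $G$ be a $k\times N$ standard Gaussian matrix. A given column is within distance $\gamma\le1$ of the span of $s-1$ given other columns with probability at most $\gamma^{k/2}$. Take $\gamma=(4N^s)^{-2/k}$. A union bound gives a matrix $G$ with entries $O(\sqrt{\log(kN)})$ such that $\|Gz\|\ge\gamma\|z\|_\infty$ for every $z$ with at most $s$ nonzero entries. Therefore
$$|\tilde f_\pi(x)-\tilde f_\pi(x')|\le s\|\xi(x)-\xi(x')\|_\infty\le\frac{s\sqrt k}\gamma\|G\xi(x)-G\xi(x')\|_\infty .$$

Let $\kappa=\gamma\delta/(8s\sqrt k)$. Choose a smooth map $r^{(2)}$ whose coordinates are within $\kappa$ of those of $G\xi$ on the ball of radius $R_0$. On that ball, agreement of $r^{(2)}$ to within $2\kappa$ implies agreement of every $\tilde f_\pi$ to within $\epsilon_0/2$. The entries of $r^{(2)}$ on the ball are bounded by a fixed polynomial in $nmD$. After rescaling, the manifold $r=(r^{(1)},r^{(2)})$ thus has precision
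$$\log_2(1/\gamma)+O(\log(nmD))=O\Big(\frac{qD\log m}n+\log(nmD)\Big). \tag{7}$$

#### A.3.5 Choice of parameters

Fix a small absolute constant $c_0$. Let $m=\lfloor c_0n/\ell^3\rfloor$, and let $D$ be the largest power of two that is at most $c_0nb/\ell^4$. For large $C$, the hypotheses give $m\ge2$ and $D\ge8$. Also $q=O(\ell^3)$.

For small $c_0$ we have $18mq+4\le n/2$, which also gives $k\ge2s$. So $r$ has at most $n$ coordinates, and we pad it with constants. The precision (7) is $O(c_0b+\ell)$, which is at most $b$. Furthermore,
$$\Lambda R_0/\epsilon_0=O(hm^2D^{5/2})\le(nb)^5,$$
so (5) holds. Finally, (6) gives $T\ge c\,n^2b/\ell^{10}$. ∎

### A.4 Proof of Theorem 3

#### A.4.1 The objectives

Take the binary tree, with one coordinate for each node including the root. We work in the subspace of *signed flows*, in which each internal coordinate is the sum of its two children. With the inherited norm, this subspace is our $\mathbb R^d$. It contains every $x_\pi$, and $\|x_\pi\|=\sqrt{D+1}$.

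For a node $a$, define
$$N_a(y)=\max_S\Big(\sum_{w\in S}y_w^2\Big)^{1/2},\qquad\beta_a(y)=\max_w\,(-y_w).$$
In the first maximum, $S$ ranges over the antichains in the subtree of $a$, including $\{a\}$. In the second, $w$ ranges over $a$ and its ancestors. Both functions are convex and $1$-Lipschitz.

For an internal node $v$, let $v^\star$ be a child with the larger value of $N$. We use three facts.

**(a)** For every antichain $S$ in the subtree of $a$, we have $\sum_{w\in S}N_w^2\le N_a^2$. In particular, $N$ does not increase down the tree. Also $|y_a|\le N_a$.

**(b)** We have $N_v\le2N_{v^\star}$. Indeed, $N_v^2$ is the larger of $y_v^2$ and the sum of $N^2$ over the two children, and $|y_v|\le2N_{v^\star}$.

**(c)** If $a$ is below $v$, then $0\le\beta_a-\beta_v\le2N_v$. Indeed, $\beta_v\ge-N_v$ and $\beta_a\le\max\{\beta_v,N_v\}$.

Call $(a,w)$ a *pair of order $p$* if $w$ is below $a$, $|w|-|a|=2^p$, and $2^p$ divides $|a|$. Let $\delta=1/(4D)$ and define
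$$\Psi=-\tfrac12+50(N_{\rm root}-1)_+,\qquad K_a=\beta_a+\tfrac12N_a-\delta|a|,$$
$$H_{a,w}=\beta_a+8\omega_pN_w-\delta\big(|a|+\tfrac12\big)\qquad\text{for a pair of order }p,$$
$$f_\pi=\max\Big\{\Psi,\ \max_{a\in\pi}K_a,\ \max_{a\in\pi,\ w\notin\pi}H_{a,w}\Big\}.$$
Since $8\omega_p<22$, every piece is convex and $50$-Lipschitz. Direct substitution gives $f_\pi(x_\pi)=-1/2=\min f_\pi$.

The sets $\{f_\pi<-1/4\}$ are pairwise disjoint. To see this, fix $y$ and let two paths separate at $v$. One of them avoids $v^\star$. By (b), its objective is at least
$$H_{v,v^\star}\ge-N_v+8N_{v^\star}-\delta D\ge-\tfrac14 .$$

#### A.4.2 Few distinct restrictions to a small ball

**Lemma 5.** *Let $\rho=\delta/(100h)$. On every closed ball of radius $\rho/100$, the functions $f_\pi$ have at most $s=O(h^4)$ distinct restrictions.*

*Proof.* Evaluate all quantities at the center $y$ of the ball. The *heavy path* starts at the root and always moves from $v$ to $v^\star$. A piece that is more than $\rho$ below $f_\pi$ at $y$ stays below $f_\pi$ on the whole ball.

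*Step 1: the pieces $K_a$ do not distinguish paths.* Suppose that $\pi$ leaves the heavy path at $v$. For every node $a$ below $v$, facts (a)–(c) give
$$K_a\le\beta_v+\tfrac92N_{v^\star}-\delta(|v|+1)\le H_{v,v^\star}-\tfrac\delta2\le f_\pi(y)-\tfrac\delta2 .$$
On the ball, we may therefore replace $\max_{a\in\pi}K_a$ by the maximum of $K_a$ over the heavy path. This does not change $f_\pi$.

Call a pair $(a,w)$ *relevant* if $H_{a,w}\ge f_\pi(y)-\rho$ for some $\pi$ that contains $a$ and avoids $w$. We call such a path a *witness*. Mark the endpoints of all relevant pairs. The restriction of $f_\pi$ to the ball is determined by the marked nodes on $\pi$, and hence by the deepest of them. It remains to show that there are $O(h^4)$ relevant pairs.

*Step 2: grouping.* If $N_{\rm root}\ge2$, then $H_{a,w}\le23N_{\rm root}<\Psi-1$, and no pair is relevant. So assume that $N_{\rm root}<2$. Comparing a relevant pair with $K_a$ gives $22N_w\ge N_a/2+\delta/4$. Hence
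$$N_a\le44N_w,\qquad\delta/88\le N_w<2. \tag{8}$$

Group the relevant pairs by their order $p$ and by the interval $[u,(1+\frac1{2h})u)$ that contains $N_w$. Here $u$ runs over the geometric grid that starts at $\delta/88$. There are $O(h^3)$ groups, and $\rho\le u/h$ in each. Within a group, a pair is determined by its node $w$. We bound the antichains and the chains among these nodes.

*Step 3: antichains have size $O(1)$.* We claim that $w$ lies below a node $v$ of the heavy path with $N_v\le88u$. If $a$ is on the heavy path, take $v=a$ and use (8).

Otherwise let $v$ be the last ancestor of $a$ on the heavy path. A witness contains $v$ and avoids $v^\star$, so $H_{a,w}\ge H_{v,v^\star}-\rho$. We have $|a|\ge|v|+1$, and $\beta_a-\beta_v\le4N_{v^\star}$ by (b) and (c). It follows that $22N_w\ge4N_{v^\star}$. Thus $N_v\le11N_w$, which proves the claim.

All nodes $w$ of the group therefore lie below the highest node of the heavy path that has $N\le88u$. By (a), an antichain among them has at most $88^2$ members.

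*Step 4: chains have size $O(h)$.* Let $(a_1,w_1),\dots,(a_j,w_j)$ belong to the group, with each $w_{i+1}$ below $w_i$. Fix $1<i<j$ and a witness $\pi$ for $(a_i,w_i)$.

Suppose first that $2^{p+1}$ divides $|a_i|$. Let $w'$ be the node of depth $|w_i|+2^p$ on the path to $w_{i+1}$. Then $(a_i,w')$ is a pair of order $p+1$ that is used by $\pi$, and $N_{w'}\ge u$. Hence
$$H_{a_i,w'}-H_{a_i,w_i}\ge8\omega_pu\Big(\frac1h-\frac1{2h}\Big)>\rho,$$
which contradicts relevance.

So $|a_i|$ is an odd multiple of $2^p$. Let $a'$ be the ancestor of $a_i$ at depth $|a_i|-2^p$. It is equal to or below $a_{i-1}$. The pair $(a',w_i)$ has order $p+1$ and is used by $\pi$, so
$$\rho\ge H_{a',w_i}-H_{a_i,w_i}\ge\beta_{a'}-\beta_{a_i}+8u/h .$$
Thus $\beta_{a_i}-\beta_{a_{i-1}}\ge7u/h$. By (c) and (8), the total increase of $\beta$ along the chain is at most $2N_{a_1}\le176u$. Therefore $j\le2+26h$.

The size of a finite partial order is at most the length of its longest chain times the size of its largest antichain. Each group thus has $O(h)$ members, and there are $O(h^4)$ relevant pairs. ∎

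#### A.4.3 Smoothing and conclusion

Let $t=\rho/5000$, and take the Moreau envelopes
$$\tilde f_\pi(y)=\min_z\Big\{f_\pi(z)+\frac{\|z-y\|^2}{2t}\Big\}.$$
These functions are convex, $50$-Lipschitz, and $(1/t)$-smooth. They have the same minimizers and minimum values as the $f_\pi$, and $f_\pi-\rho/4\le\tilde f_\pi\le f_\pi$.

The minimizing point $z$ is within $50t=\rho/100$ of $y$, and $\nabla\tilde f_\pi(y)=(y-z)/t$. By Lemma 5, for each $y$ the pair $(\tilde f_\pi(y),\nabla\tilde f_\pi(y))$ takes at most $s$ values as $\pi$ varies.

Consider the $C^1$ map $\Phi(y)=(\tilde f_\pi(y))_\pi$. Each of its values is constant on the parts of some partition of the paths into at most $s$ parts. Its image therefore lies in a finite union of subspaces of dimension at most $s$. By Lemma 2, all the $\tilde f_\pi$ lie on one manifold of dimension $2s=O(h^4)$.

Set $\epsilon_0=1/8$. An $\epsilon_0$-minimizer of $\tilde f_\pi$ satisfies $f_\pi<-1/4$, so no point is an $\epsilon_0$-minimizer for two different paths. A deterministic algorithm with $T$ queries has at most $s^T$ possible outputs. Its success probability is at most $s^T/2^D$. Hence
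$$T\ge\frac{D-1}{\log_2s}.$$

With $R_0=\sqrt{D+1}$, we have $L_0R_0/\epsilon_0=O(\sqrt D)$ and $\mu_0R_0^2/\epsilon_0=O(D^2h)$. Let $D$ be the largest power of two that is at most $c_0T_\infty/\sqrt{\log T_\infty}$. For a small absolute constant $c_0$, both conditions in (5) hold. Then $n=O(\log^4T_\infty)$ and
$$T=\Omega\Big(\frac{T_\infty}{\sqrt{\log T_\infty}\,\log\log T_\infty}\Big),$$
which implies the stated bound. ∎
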